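# Error-Correcting Hybrid Value Estimation for Off-policy Evaluation and Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid value estimation follows logged data for a few steps and then trusts a learned model, so it repairs only the model errors that come early. We construct a hybrid estimator that repairs errors without knowing where they are. At order $k$ it is exactly unbiased whenever the model is wrong on at most $k$ steps of each trajectory. The errors may be arbitrarily large, and their positions may depend on the state.

For every model, an explicit second moment of this estimator characterizes the minimax cost of correcting $k$ errors of bounded likelihood ratio, at small target error. Under a coverage condition on the model alone, we find exact exponents. With horizon $N$ and small target error $\eta$, correcting $k$ arbitrary errors takes $\binom Nk^{1+o(1)}/\eta^2$ episodes. If the total variation errors sum to $N^{-a}$ per episode, error $N^{-b}$ takes $N^{2b+\lfloor b/a\rfloor+o(1)}$ episodes for non-integer $b/a$. The estimator also handles models that are wrong at every step, at a cost governed by the squares of their multi-step prediction errors.

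## 1 Introduction

Off-policy evaluation (OPE) and offline reinforcement learning (RL) both need value estimates from a fixed dataset. A learned model supplies estimates of low variance, but its errors compound over the horizon [2]. Importance sampling is unbiased, but its variance grows exponentially.

Jin, Liu, Jiang and Yu [1] combine the two in Hybrid Value Estimation (HVE). It uses $H$ logged steps followed by the model's value, and chooses $H$ by minimizing an error bound. Behind this method lies a basic question: how much of a model's error can real trajectories remove, and at what cost in data? A step length is a costly way to remove it. To repair one wrong transition at step $t$, HVE must multiply $t$ importance ratios, even if the model is perfect everywhere else.

We replace the step length by an *order*, the number of errors to be corrected. The resulting estimator, EC-HVE, runs in polynomial time given the model's multi-step density ratios. We prove four things about it.

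1. It corrects any $k$ wrong steps exactly (Thm. 3.1).
2. For each model and pair of policies, with no coverage assumption, it is minimax optimal for errors of bounded likelihood ratio, up to a factor depending only on $k$ and that bound (Thm. 3.2).
3. For arbitrary errors and a model with coverage, it attains the optimal exponent of the horizon. Each further power of the model error removed from the bias costs one factor of the horizon (Cor. 3.7(a,b)).
4. It remains effective when every transition has total variation error one, provided multi-step state predictions are accurate (Thm. 3.5).

The upper bounds use no function class, no mixing and no repeated states.

## 2 Background and Related Work

An episode is $s_0,a_0,\dots,s_N$, followed by a reward $r\in[0,1]$ whose law depends only on $s_N$. Section 5 treats per-step rewards. The transitions $T_t$, the initial law $d_0$ and the reward law of the true Markov decision process (MDP) $M$ are unknown.

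We know a model $\widehat T_t$, a Markov target policy $\pi$ and a Markov behavior policy $\beta$, with $\pi\ll\beta$. From $n$ independent episodes of $\beta$, drawn independently of the model, we estimate $J=\mathbb E_\pi r$. Write $\rho_t=\pi_t(a_t|s_t)/\beta_t(a_t|s_t)$. Expectations under the model are written $\widehat{\mathbb E}$.

Spaces are finite, but no bound depends on their size. The upper bounds under coverage extend to Borel spaces by using densities and essential suprema.

Let $\epsilon_t(s,a)=D_{\rm TV}(T_t(\cdot|s,a),\widehat T_t(\cdot|s,a))$. A path is *feasible* if its initial state and actions have positive probability and each transition is possible under $T$ or $\widehat T$. We consider three classes of true MDPs.

- $\mathrm{Sparse}(k)$: every feasible path has at most $k$ steps with $\epsilon_t(s_t,a_t)>0$.
- $\mathrm{Budget}(\lambda)$: every feasible path has $\sum_t\epsilon_t(s_t,a_t)\le\lambda$.
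- $\mathrm{Unif}(\epsilon)$: $\epsilon_t\le\epsilon$ everywhere. This is contained in $\mathrm{Budget}(N\epsilon)$.

The sample complexity $n^*$ of a class is the least $n$ for which some estimator has error at most $\eta$ with probability $3/4$ throughout the class.

**Off-policy Evaluation.** MAGIC [3] blends estimators of the HVE type, and SLOPE [4] selects among them. SOPE [5] combines a marginal ratio with a final window of action ratios. Marginalized importance sampling [6] is our order zero, and double reinforcement learning [7] reduces its bias to a product of two errors. Our building blocks are conditional importance weights [8].

The closest higher-order method is that of Shi et al. [9], which chains transitions from different episodes. It needs the conditional occupancy from every state-action pair to have a bounded ratio to the stationary data distribution. Because that occupancy has an atom at its starting point, every pair must have probability bounded below. Our corrections stay within one episode.

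If the model's states ignore the actions, our weight becomes a low-degree truncation of $\prod_t\rho_t$. Such truncations are known from slate evaluation [10] and network interference [11].

**Model-based RL.** Simulation bounds [2] give error of order $\lambda$ for the model's own estimate. Gottesman et al. [12] switch repeatedly between a model and logged transitions, using estimates of where each is accurate. EC-HVE needs no such estimates.

**Offline RL.** Marginal coverage and value realizability do not make OPE from trajectories tractable [13]. Recent positive results use function classes for values or occupancy ratios [14, 15]. We assume only a fixed, incorrect model.

Several tools are borrowed. Our expansion is related to the Hoeffding decomposition [16] and the parametrix method [17]. Thm. 3.5 uses the cancellation behind the sewing lemma [18]. The lower bounds use many unrelated contexts, as in [19], and a stability estimate from numerical analysis [20].

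## 3 Correcting Model Errors by Hybrid Value Estimation

For an interval of steps $I=[t,t')$ and a policy $\mu$, let $P_I^\mu$ and $\widehat P_I^\mu$ be the true and model kernels from $s_t$ to $s_{t'}$. Define

$$W_I=\frac{\widehat P^\pi_I(s_{t'}|s_t)}{\widehat P^\beta_I(s_{t'}|s_t)},\qquad W_\emptyset=1,\qquad 0/0:=0 .$$

If the model is right on $I$, this single ratio can replace $\prod_{j\in I}\rho_j$.

Fix an arity $K\ge2$. Append idle steps until the horizon is a power of $K$; this multiplies it by less than $K$. Form the $K$-ary tree of intervals whose leaves are single steps. We attach to each node $I$ a polynomial $G_I(z)$ that depends on the episode. At a leaf,

$$G_{\{t\}}=(1-z)W_{\{t\}}+z\rho_t .$$

At a node with children $I_1,\dots,I_K$, write $G_j=G_{I_j}$ and $W_j=W_{I_j}$. Let $W_{i:j}$ be the weight of $I_{i:j}=I_i\cup\dots\cup I_j$. Set $G_{1:0}=1$ and

$$
\begin{aligned}
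G_{1:m}&=W_{1:m}+\sum_{j=1}^mG_{1:j-1}Y_{j,m},\\
Y_{j,m}&=(G_j-W_j)W_{j+1:m}+z\,(W_jW_{j+1:m}-W_{j:m}).
\end{aligned}\tag{1}
$$

Then $G_I:=G_{1:K}$. By induction, $G_I(0)=W_I$. At $z=1$ the sum telescopes, so $G_I(1)=\prod_{t\in I}\rho_t$.

Let $G$ be the root polynomial, and let $G^{(k)}$ be the sum of its coefficients of degree at most $k$. The **EC-HVE estimate** $\widehat J_k$ is the average of $G^{(k)}r$ over the episodes.

**Theorem 3.1.** *For every model and every $K$, if $M\in\mathrm{Sparse}(k)$ then $\mathbb E\widehat J_k=J$.*

**Remark 1.** For $N=K=2$,

$$G^{(1)}=\rho_0W_{\{1\}}+W_{\{0\}}\rho_1-W_{\{0\}}W_{\{1\}}.$$

This is unbiased if either transition is modeled correctly. Thm. 3.1 gives the same protection against any $k$ wrong steps, including steps chosen by the trajectory itself.

To find the price of this protection, take any model with a fixed initial state. Put $D_{t,t'}=\rho_tW_{[t+1,t')}-W_{[t,t')}$ and

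$$\mathcal V_k=\sum_{i=0}^k\ \sum_{0\le t_1<\dots<t_i<N}\widehat{\mathbb E}_\beta\Big[W_{[0,t_1)}^2\prod_{l=1}^iD_{t_l,t_{l+1}}^2\Big],\qquad t_{i+1}:=N. \tag{2}$$

To represent a large state space, *augment* the model in two ways. Add a context, drawn uniformly from an arbitrarily large finite set, which stays fixed and which the model and policies ignore. Also add an absorbing failure state of reward zero, which the model never enters. The true dynamics and rewards may depend on the context.

**Theorem 3.2.** *Fix any model and policies, and let $L\ge1$. Consider the MDPs in $\mathrm{Sparse}(k)$ for the augmented model that satisfy $T_t(s'|s,a)\le L\widehat T_t(s'|s,a)$ at all non-failure states $s'$. For all sufficiently small $\eta$,*

$$\frac{\mathcal V_k}{100\,\eta^2}\le n^*\le\Big\lceil\frac{4L^k\mathcal V_k}{\eta^2}\Big\rceil .$$

*The upper bound holds for every $\eta$ and is attained by EC-HVE with $K=N$.*

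Unrestricted errors can send the process to any state. We therefore ask for coverage from every starting point.

**Definition 3.3.** The model has *conditional coverage* $C\ge1$ if $\rho_t\le C$ and $W_I\le C$ for all $t$ and $I$.

This condition does not involve the true dynamics. We assume it in the next two theorems. Define

$$A=(5KC^2)^6,\qquad \nu=\frac{8\log(2C)}{\log K},\qquad V_0=C^2,\qquad V_k=\big[A^4(N/k)^{1+\nu}\big]^k .$$

**Theorem 3.4.** *Let $0\le k<N$.*

*(a) If $M\in\mathrm{Budget}(\lambda)$ and $k+1\ge2A\lambda$, then*

$$|\mathbb E\widehat J_k-J|\le\Big(\frac{2eA\lambda}{k+1}\Big)^{k+1}.$$

*(b) Under the conditions of (a), or if $M\in\mathrm{Sparse}(k)$, we have $\mathbb E(G^{(k)})^2\le V_k$.*

Taking $K=\lceil2C\rceil$ gives $V_k\le(2CN/k)^{O(k)}$ for $k\ge1$. Letting $K$ grow slowly makes $\nu$ vanish.

The one-step error can be too strict a measure, since a deterministic model typically has $\epsilon_t=1$. Let $\omega(\ell)$ be the largest value of $D_{\rm TV}(P_I^\mu(\cdot|s),\widehat P_I^\mu(\cdot|s))$ over $\mu\in\{\pi,\beta\}$, states $s$ and intervals with $|I|\le\ell$. With $d=\lceil\log_2N\rceil$, put

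$$\Omega=\sum_{h=0}^{d-1}2^{d-h}\,\omega(2^h)^2 .$$

**Theorem 3.5.** *Let $K=2$, $1\le k<N$ and $k+1\ge1536\,C^2\Omega$. Then*

$$|\mathbb E\widehat J_k-J|\le\Big(\frac{1536\,C^2\Omega}{k+1}\Big)^{(k+1)/2},\qquad |G^{(k)}|\le(4N/k)^{2k\log_2(4C)} .$$

From now on, $n^*$ also takes the worst case over models and policies with conditional coverage $C\ge2$.

**Theorem 3.6.** *There is an absolute constant $\eta_0>0$ such that, for $1\le k\le N$:*

*(a) for $\mathrm{Sparse}(k)$ and $\eta\le3^{-k}/5$, we have $n^*\ge\binom Nk/(100\eta^2)$;*

*(b) for $\mathrm{Unif}(\lambda/N)$ and $\eta\le\min\{\eta_0,(\lambda/250k)^k\}$, we have $n^*\ge(N/8k)^k/(100\eta^2)$.*

*Both bounds also hold for $k=0$, with the powers read as $1$.*

**Corollary 3.7.** *Fix $C\ge2$.*

*(a) For $\mathrm{Sparse}(k)$, with $k\ge1$, $\eta\le3^{-k}/5$ and $N/k\to\infty$,*

$$n^*=\eta^{-2}\binom Nk^{1+o(1)} .$$

*(b) Let $\lambda=N^{-a}$ and $\eta=N^{-b}$, with fixed $a,b>0$ and $b/a\notin\mathbb Z$. For both $\mathrm{Budget}(\lambda)$ and $\mathrm{Unif}(\lambda/N)$,*

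$$n^*=N^{2b+\lfloor b/a\rfloor+o(1)} .$$

*(c) Fix $\eta\le\eta_0$ and $\alpha\in(1/2,1]$. For the class $\omega(\ell)\le(\ell/\ell_0)^\alpha$, with $\ell_0$ and $N/\ell_0$ large,*

$$\log n^*=\Theta\big((N/\ell_0)\log\ell_0\big).$$

*(d) Fix $\eta\le\eta_0$. Consider the class in which the one-step state kernels of both policies have squared Hellinger error at most $\kappa$. With $1/\kappa$ and $N\kappa$ large,*

$$N\kappa\log(1/\kappa)\lesssim\log n^*\lesssim N\kappa\log^2(1/\kappa).$$

**Remark 2.** Suppose a model is wrong at two unknown steps per trajectory. Its own estimate can have constant bias, and importance sampling can need exponentially many episodes. The optimal cost is $N^{2+o(1)}/\eta^2$.

**Remark 3.** Squared Hellinger distance is at most Kullback–Leibler divergence. Hence the upper bound in (d) applies to a uniform bound on excess log-loss, the objective used to train the model in [1].

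The two main assumptions cannot be replaced by their usual weaker forms.

**Proposition 3.8.** *Let $\eta\le1/20$.*

*(a) Replace conditional coverage by a bound of $4$ on the marginal state-action ratios, in both the model and the true MDP. Then $n^*\ge2^{N-2}/(100\eta^2)$, even for $\mathrm{Sparse}(1)$.*

*(b) Keep $C=2$, but assume only that $\mathbb E_\beta\sum_t\epsilon_t(s_t,a_t)\le3\eta$. Then $n^*\ge2^N/(100\eta^2)$.*

Part (a) reflects the obstruction found in [13]. Part (b) shows that the average error used in [1] does not support guarantees of the kind proved here.

## 4 Practical Implementation of EC-HVE

### 4.1 Computing the Weights

The ratios $W_I$ depend only on the model and the policies, so they consume no real data. We assume that they can be evaluated exactly. Running Eq. (1) modulo $z^{k+1}$ then takes $O(NK^2(k+1)^2)$ operations per episode. Error patterns are never enumerated.

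### 4.2 Automatic Order Selection

The step length rule of [1] requires an estimate of the model error. Here it suffices to use the highest order that the sample can afford.

**Proposition 4.1.** *Split the data into $\lceil8\log(1/\delta)\rceil$ groups of $n'$ episodes. Call an order $k<N$ affordable if $16V_k\le n'\eta^2$. Report the median of the group estimates at the largest affordable order.*

*Suppose that some affordable $k_0$ satisfies either $M\in\mathrm{Sparse}(k_0)$, or $M\in\mathrm{Budget}(\lambda)$ with $(2eA\lambda/(k_0+1))^{k_0+1}\le\eta/2$. Then the error is at most $\eta$ with probability $1-\delta$.*

## 5 Applications

**Off-policy evaluation.** For a return $\sum_t\alpha_tr_t$ with $\alpha_t\ge0$ and $\sum_t\alpha_t\le1$, weight $r_t$ by $G^{(k)}_{[0,t)}\rho_t$. Use ordinary importance sampling when $t\le k$. By Minkowski's inequality, Thms. 3.1 and 3.4 carry over with an extra factor $C^2$ in the second moment. This covers average returns and, after truncation, discounted returns.

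**Offline policy selection.** Let the model have coverage $C$ for every policy in a finite set $\Pi$. Apply Prop. 4.1 with confidence $\delta/|\Pi|$ and choose the largest estimate. The chosen policy is $2\eta$-optimal in $\Pi$, using $O(V_{k_0}\eta^{-2}\log(|\Pi|/\delta))$ episodes.

**Control with exploration noise.** Take any linear-Gaussian model, possibly unstable or noiseless. Let the policies have the same linear mean and covariances $\sigma_\pi^2I\preceq\sigma_\beta^2I$. The multi-step state laws then have equal means, and their covariances satisfy

$$\Sigma^\pi\preceq\Sigma^\beta\preceq(\sigma_\beta/\sigma_\pi)^2\Sigma^\pi .$$

Thus $W_I$ is explicit, and $C=(\sigma_\beta/\sigma_\pi)^{\max(\dim s,\dim a)}$ at every horizon. Thm. 3.1 corrects up to $k$ unmodeled contacts of any kind.

Alternatively, suppose the model is $s'=Fs+a$ and the truth is $s'=Fs+a+g(s)$, with $\|g\|\le\varepsilon$. Then $\epsilon_t=1$ wherever $g\ne0$. Nevertheless, the upper bound in Cor. 3.7(d) applies with $\kappa=\varepsilon^2/(8\sigma_\pi^2)$.

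## 6 Conclusion

Logged trajectories can correct a model's errors without locating them. The optimal cost of correcting $k$ errors is, to leading order in the exponent, the number of ways to place them.

Some limitations remain. The behavior policy must be known, and the constants are large. Cor. 3.7(d) leaves a logarithmic gap in the exponent. We have not tested the estimator empirically.

## A Proofs of the Results

### A.1 Proof of Thm. 3.1 and Thm. 3.4(a)

Let $\Delta_t=T_t-\widehat T_t$. Fix a set $U$ of steps, and put $T_t^U=\Delta_t$ for $t\in U$ and $T_t^U=\widehat T_t$ otherwise. For a function $Y$ of the trajectory segment on $I$, define the matrix

$$[Y](s,s')=\sum_{\text{segments from }s\text{ to }s'}Y\prod_{t\in I}\beta_t(a_t|s_t)\,T_t^U(s_{t+1}|s_t,a_t).$$

For functions of adjacent segments, $[YY']=[Y][Y']$. Expanding $T=\widehat T+\Delta$ gives

$$\mathbb E_\beta[Yr]=\sum_Ud_0[Y]\bar r, \tag{3}$$

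where $\bar r$ is the mean reward.

Let $Q_U$ be the nonnegative path measure obtained by using $|\Delta_t|$ on $U$ and $\widehat T_t$ elsewhere. Let $m_U$ be its mass and $\Lambda_I$ its kernel across $I$. The kernel $\widehat T_t+x|\Delta_t|$ has mass $1+2x\epsilon_t$. Normalizing it shows that, for $x\ge0$,

$$Z(x):=\sum_Ux^{|U|}m_U\le\max_{\text{feasible paths}}\prod_t\big(1+2x\epsilon_t(s_t,a_t)\big). \tag{4}$$

Call an interval *clean* if it misses $U$, and *dirty* otherwise. On a clean interval, $[W_I]=\widehat P_I:=\widehat P_I^\pi$.

For a matrix polynomial $p=\sum_ip_iz^i$ on $I$, let $\|p\|$ be the least $c$ such that $\sum_i|p_i|\le c\Lambda_I$ entrywise. This norm is submultiplicative across adjacent intervals. Under coverage, $\|[W_I]\|\le C$. Put $B=5KC^2$, so that $A=B^6$.

**Lemma A.1.** *Let $I$ be a node and $u=|U\cap I|$. Then $[G_I]$ has degree at most $u$, and $[G_I]=\widehat P_I$ if $u=0$. Under coverage, $\|[G_I]\|\le B^{6u-4}$ if $u\ge1$.*

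*Proof.* We induct on the height. At a leaf, the claims about degree and clean intervals are immediate, and the norm is at most $2C$.

At an internal node, $[Y_{j,m}]=0$ when $I_{j:m}$ is clean. Otherwise its degree is at most $\max\{1,|U\cap I_j|\}\le|U\cap I_{j:m}|$. Induction on $m$ in (1) proves the first two claims for every $G_{1:m}$.

For the norm, let $x_j=B^{6|U\cap I_j|-4}$ for a dirty child and $x_j=1$ for a clean one. Then $\|[Y_{j,m}]\|\le4C^2x_j$. If $e_m$ of the first $m$ children are dirty, we claim that

$$\|[G_{1:m}]\|\le CB^{e_m}\prod_{j\le m}x_j. \tag{5}$$

This is clear if $e_m=0$. Otherwise only indices with $e_{j-1}\le e_m-1$ contribute to (1). By induction on $m$, the norm is at most

$$C+4KC^2\cdot CB^{e_m-1}\prod_{j\le m}x_j,$$

which gives (5).

Using (5) at every level would lose a factor per level. A cancellation avoids this. Suppose that $I_i$ is the only dirty child. The terms $j>i$ in (1) vanish. The terms $j<i$ telescope to

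$$z\big(\widehat P_{I_{1:i-1}}[W_{i:K}]-[W_I]\big).$$

Adding the term $j=i$ gives

$$[G_I]-(1-z)[W_I]=\widehat P_{I_{1:i-1}}\big([G_i]-(1-z)[W_i]\big)\widehat P_{I_{i+1:K}}. \tag{6}$$

Iterate (6) down to the smallest node $I^*$ containing $U\cap I$. The factors on each side merge into a single kernel $\widehat P$ across a clean interval, of norm at most $C$. Hence, if $\gamma\ge C$ bounds $\|[G_{I^*}]\|$, then

$$\|[G_I]\|\le2C+C^2(\gamma+2C)\le5C^2\gamma .$$

If $I^*$ is a leaf, this is at most $10C^3\le B^2$. Otherwise $I^*$ has $e\ge2$ dirty children, and (5) gives

$$\|[G_I]\|\le5C^3B^eB^{6u-4e}\le B^{6u-4}.\qquad\square$$

*Proof of Thm. 3.1 and Thm. 3.4(a).* Since $G(1)=\prod_t\rho_t$, we have $J=\mathbb E_\beta[G(1)r]$. Apply (3) to $G(1)-G^{(k)}$. By Lemma A.1, the sets with $|U|\le k$ contribute zero.

In $\mathrm{Sparse}(k)$, every larger set has $m_U=0$. This proves Thm. 3.1.

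In $\mathrm{Budget}(\lambda)$, Lemma A.1 and (4) bound the bias, for every $R\ge1$, by

$$\sum_{|U|>k}A^{|U|}m_U\le R^{-(k+1)}Z(AR)\le R^{-(k+1)}e^{2A\lambda R}.$$

Take $R=(k+1)/(2A\lambda)$. $\square$

### A.2 Proof of Thm. 3.4(b)

For $k=0$, use $G^{(0)}=W_{[0,N)}\le C$. Now let $k\ge1$, and let $h_*$ be the least height with at most $k$ nodes. Then $h_*\ge1$ and $K^{h_*}\le K^2N/k$. Put

$$\Gamma=16C^4\sqrt K,\qquad\zeta=\frac1{KC\,\Gamma^{h_*}},\qquad\theta_h=\Gamma^{h-h_*}.$$

Fix $U$ and a complex $z$ with $|z|=\zeta$. For a function of a segment, let $\|\cdot\|_2$ be its largest conditional $L^2$ norm under $Q_U$ given the two endpoint states. Given the boundary states, adjacent segments are independent. This norm is therefore submultiplicative. Write $y_I=\|G_I-W_I\|_2$.

**Lemma A.2.** *Mark a set of children of $I$ that includes all dirty ones. Suppose that the unmarked children have $y_j\le\theta$, and that $\tau:=C\sqrt K\theta+KC^2\zeta\le1/2$. With $\Pi=\prod_{j\text{ marked}}(1+2Cy_j)$,*

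$$y_I\le2C\tau\Pi+C(\Pi-1).$$

*Proof.* Let $\Pi_m$ be the product over marked $j\le m$. We show by induction that $\|G_{1:m}\|_2\le2C\Pi_m$.

For a clean child, $G_j-W_j$ has mean zero given its endpoints, by Lemma A.1. Condition on all the children's boundary states. The unmarked terms $G_{1:j-1}(G_j-W_j)W_{j+1:m}$ in (1) are then martingale differences, and hence orthogonal. Their sum has norm at most $2C\Pi_m\cdot C\sqrt K\theta$.

The terms with an explicit factor $z$ contribute at most $2C\Pi_m\cdot KC^2\zeta$. The marked terms contribute at most

$$\sum_{j\le m\text{ marked}}2C^2y_j\Pi_{j-1}=C(\Pi_m-1).$$

Thus $\|G_{1:m}-W_{1:m}\|_2\le2C\tau\Pi_m+C(\Pi_m-1)$. Adding $C$ closes the induction. Take $m=K$. $\square$

*Proof of Thm. 3.4(b).* We first show that a node of height $h\le h_*$, with $u=|U\cap I|$, satisfies

$$y_I\le\theta_h(3C)^{(u-1)_+}. \tag{7}$$

At a leaf, $y_I\le C\zeta\le\theta_0$. At height $h\ge1$, mark the dirty children and take $\theta=\theta_{h-1}\le1$. Then $\tau\le2C\sqrt K\theta\le1/2$.

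The induction hypothesis gives $\Pi\le(3C)^u$. It also gives $\Pi-1\le\theta(3C)^u$, because the resulting bound on $\Pi-1$ is convex in $\theta$ and vanishes at $\theta=0$. Lemma A.2 yields

$$y_I\le5C^2\sqrt K\,\theta\,(3C)^u\le\theta_h(3C)^{u-1},$$

which proves (7). In particular, $1+2Cy_I\le(3C)^{u+1}$ at height $h_*$.

Above that height, mark every child and take $\theta=0$. Lemma A.2 gives

$$1+2Cy_I\le5C^2\prod_j(1+2Cy_j).$$

There are at most $k$ nodes at height $h_*$ and at most $k$ above it. Hence $\|G\|_2\le(15C^4)^k(3C)^{|U|}$.

Since $T\le\widehat T+|\Delta|$, the true path law is at most $\sum_UQ_U$. Therefore

$$\mathbb E|G(z)|^2\le(15C^4)^{2k}Z(9C^2).$$

Cauchy's estimate for the coefficients, with $\zeta\le1/2$, gives

$$\mathbb E(G^{(k)})^2\le4\zeta^{-2k}(15C^4)^{2k}Z(9C^2).$$

Since $\Gamma^2=K^{1+\nu}$, we have $\zeta^{-2}\le K^4C^2(2C)^{16}(N/k)^{1+\nu}$. The bound is thus at most $[A^3(N/k)^{1+\nu}]^kZ(9C^2)$.

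By (4), $Z(9C^2)\le(19C^2)^k$ in the sparse case, and $Z(9C^2)\le e^{18C^2\lambda}\le e^k$ in the budget case. Both are at most $A^k$. $\square$

### A.3 Proof of Thm. 3.5

For $K=2$, Eq. (1) reads

$$G_I=G_1G_2-(1-z)(W_1W_2-W_I). \tag{8}$$

In this proof, $[Y]$ is formed with the true transitions, $P_I=P_I^\pi$, and $\|\cdot\|$ is the largest absolute row sum.

*Bias.* Set

$$E_I=[W_I]-P_I,\qquad e_I=[G_I]-P_I,\qquad q_I=e_I-(1-z)E_I .$$

The matrix $E_I$ is the entrywise product of $W_I$ with $P_I^\beta-\widehat P_I^\beta$, plus $\widehat P_I^\pi-P_I^\pi$. Hence $\|E_I\|\le4C\omega(|I|)$.

At leaves $q_I=0$. At other nodes, (8) gives

$$q_I=q_1P_2+P_1q_2+e_1e_2-(1-z)E_1E_2 .$$

All terms linear in $E$ have cancelled.

Let $|z|=R\ge2$ and $x_h=8CR\,\omega(2^h)$. Let $\bar q_h$ be the largest $\|q_I\|$ at height $h$. Then

$$\bar q_{h+1}\le2\bar q_h+(\bar q_h+x_h)^2+x_h^2,$$

and so

$$1+2\bar q_{h+1}\le(1+2\bar q_h)^2(1+6x_h^2).$$

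At the root, $\bar q_d\le\frac12\exp(192C^2R^2\Omega)$.

The coefficients of $q$ and $[G]$ agree in degrees two and above. By Cauchy's estimate, the bias is at most $R^{-(k+1)}\exp(192C^2R^2\Omega)$. Take $R^2=(k+1)/(384C^2\Omega)\ge4$, and use $384e\le1536$.

*Size of the weight.* Take $h_*$ as in A.2, so that $2^{h_*}\le4N/k$. Let $|z|=\zeta:=C^{-1}(4C)^{-h_*}$.

If both children satisfy $|G_j-W_j|\le y\le1$, then (8) gives $|G_I-W_I|\le3Cy+C^2\zeta$. By induction, $|G_I-W_I|\le C\zeta(4C)^h\le1$ at every height $h\le h_*$.

Above that height, a bound $X\ge2C$ on the children gives $|G_I|\le X^2+2C^2\le2X^2$. Hence $2|G|\le(4C)^k$. Cauchy's estimate gives

$$|G^{(k)}|\le(4C/\zeta)^k\le(4N/k)^{2k\log_2(4C)}.\qquad\square$$

### A.4 Proof of Thm. 3.2

All our lower bounds follow from one lemma. To *thin* the model by functions $\varphi_t(s,a,s')\in[0,1]$ means to use the transitions $\varphi_t\widehat T_t$ and send the remaining mass to failure.

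**Lemma A.3.** *Let*

$$F=\sum_i\mu_i\,\psi^i(s_N)\prod_t\varphi^i_t(s_t,a_t,s_{t+1})$$

*be a finite sum with $|\psi^i|\le1$, $\widehat{\mathbb E}_\pi F=1$ and $\sum_i|\mu_i|\le1/(5\eta)$. Consider the augmented MDPs in which each context is exact or is thinned by some $\varphi^i$, with arbitrary rewards. For this class,*

$$n^*\ge\frac1{100\,\eta^2\,\widehat{\mathbb E}_\beta F^2}.$$

*This remains true if at most a fraction $3\eta$ of the contexts may be thinned.*

*Proof.* Take $S$ contexts and a hypothesis $\xi\in\{\pm1\}$. Independently give each context type $i$ with probability $5\eta|\mu_i|/2$. Otherwise give it the null type $\varphi=1$, $\psi=0$, which has probability at least $1/2$.

A surviving episode of type $i$ receives a Bernoulli reward with mean $(1+\xi\,\mathrm{sign}(\mu_i)\psi^i(s_N))/2$.

As $S\to\infty$, the value converges in probability to $J_0+5\xi\eta/4$, where $J_0$ does not depend on $\xi$. The fraction of thinned contexts converges to at most $5\eta/2$. An $\eta$-accurate estimator therefore identifies $\xi$ with probability $3/4-o(1)$.

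The observed contexts are distinct with probability $1-o(1)$. We may thus treat the episodes as independent draws from the mixture over types.

Failed episodes have the same law under both hypotheses. Consider a surviving path with model probability $\widehat p$ and average survival probability $p$. Its two reward outcomes have probabilities

$$\tfrac12\,\widehat p\,\big(p\pm\tfrac52\xi\eta F\big).$$

The null type ensures that both are at least $\widehat p/4$. The $\chi^2$ divergence per episode is therefore at most $50\eta^2\,\widehat{\mathbb E}_\beta F^2$.

The test requires total variation at least $1/2-o(1)$. Pinsker's inequality gives $1/4\le25n\eta^2\,\widehat{\mathbb E}_\beta F^2$. $\square$

*Proof of Thm. 3.2.* For $K=N$, we have $Y_{j,m}=zD_{j-1,m}$. The coefficient of $z^i$ in $G$ is therefore

$$\sum_{t_1<\dots<t_i}W_{[0,t_1)}\prod_{l=1}^iD_{t_l,t_{l+1}}. \tag{9}$$

These summands, over all $i$, are orthogonal under the model. To see this, compare two distinct tuples from the right, starting with their common endpoint $N$. Let $t'$ be the earliest point of their common final part.

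One tuple has a preceding point $t$ that is later than the other's preceding point, if the latter exists. In the product of the two summands, only $D_{t,t'}$ depends on the actions in $[t,t')$ or on the states strictly between $s_t$ and $s_{t'}$. It has conditional mean zero given $s_t$ and $s_{t'}$, so the product has mean zero.

It follows that

$$\widehat{\mathbb E}_\beta(G^{(k)})^2=\mathcal V_k,\qquad\widehat{\mathbb E}_\pi G^{(k)}=\widehat{\mathbb E}_\beta[G(1)G^{(k)}]=\mathcal V_k .$$

For the upper bound, a surviving path has at most $L^k$ times its model probability, and failed paths have reward zero. Thm. 3.1 and Chebyshev's inequality give the claim.

For the lower bound, each summand of (9) is a function of $i$ transitions and $s_N$. It is therefore a finite combination of products of indicators of these. So $F=G^{(k)}/\mathcal V_k$ has the form required by Lemma A.3, with each $\varphi^i_t$ identically one at all but $k$ steps.

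These thinned MDPs belong to the class. For small $\eta$ the lemma applies, and $\widehat{\mathbb E}_\beta F^2=1/\mathcal V_k$. $\square$

### A.5 Proof of Thm. 3.6 and Prop. 3.8

Use a model with one state and two actions. Let $\beta$ be uniform and let $\pi$ always play action $1$, so that $C=2$. Put $x_t=1-a_t$ and $X=\sum_tx_t$. We apply Lemma A.3 with $\psi=1$. For $k=0$, take $F=1$.

*Proof of Thm. 3.6(a).* Take

$$F=\binom Nk^{-1}\sum_{|U|=k}\prod_{t\in U}(2a_t-1).$$

Expanding gives products of at most $k$ factors $\varphi_t=a_t$, with total coefficient mass at most $3^k$. We have $F=1$ under $\pi$. By orthogonality, $\widehat{\mathbb E}_\beta F^2=\binom Nk^{-1}$. $\square$

*Proof of Thm. 3.6(b).* Take $F=f(q^X)^k$, where $f$ is a polynomial with $f(1)=1$ and $f(w_0)=0$ at $w_0=q^{N/2}$. The monomial $q^{jX}$ corresponds to thinning by $\varphi_t=q^{jx_t}$. Its one-step error is at most $j\log(1/q)$.

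*Case $k>\lambda/10$.* Put $\lambda'=\lambda/10$, $q=e^{-\lambda'/(Nk)}$ and

$$f(w)=\frac{w-w_0}{1-w_0}.$$

The errors are at most $\lambda/N$. The coefficient mass is

$$\coth^k(\lambda'/4k)\le(50k/\lambda)^k\le1/(5\eta).$$

Since $1-w_0\ge3\lambda'/(8k)$, we have $|f(q^X)|\le\frac83|X/N-\frac12|$.

*Case $k\le\lambda/10$.* Put $q=e^{-5/N}$ and

$$f(w)=\frac{(w-w_0)(1+w)}{2(1-w_0)}.$$

The errors are at most $10k/N\le\lambda/N$, and $|f(q^X)|\le5.5\,|X/N-\frac12|$.

We show that the coefficients $c_j$ of $f^k$ have bounded absolute sum, as in the stability theory of [20]. With $v=\sin^2(\vartheta/2)$,

$$|f(e^{i\vartheta})|^2=\Big(1+\frac{4w_0v}{(1-w_0)^2}\Big)(1-v)\le1-\frac v2 .$$

Let $\sigma=f'(1)$ and $\phi(\vartheta)=e^{-i\sigma\vartheta}f(e^{i\vartheta})$. On $[-\pi,\pi]$ we have $|\phi|\le e^{-c\vartheta^2}$ for some $c>0$, and $|\phi'|=O(|\vartheta|)$. Parseval's identity, applied to $\phi^k$ and its derivative, gives

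$$\sum_jc_j^2=O(k^{-1/2}),\qquad\sum_j(j-k\sigma)^2c_j^2=O(k^{1/2}).$$

Cauchy–Schwarz with the weights $1+(j-k\sigma)^2/k$ yields $\sum_j|c_j|\le c_*$, for an absolute constant $c_*\ge1$. Set $\eta_0=1/(5c_*)$.

In both cases, the Rademacher moment bound

$$\mathbb E\big(X/N-\tfrac12\big)^{2k}\le\frac{(2k-1)!!}{(4N)^k}\le\Big(\frac k{4N}\Big)^k$$

gives $\widehat{\mathbb E}_\beta F^2\le(8k/N)^k$. Apply Lemma A.3. $\square$

*Proof of Prop. 3.8.* For (b), use the same model and $F=\prod_ta_t$, so that $\widehat{\mathbb E}_\beta F^2=2^{-N}$. A logged episode in a thinned context meets at most one wrong step, after which it has failed. Its expected total error is therefore at most the fraction of thinned contexts, which is at most $3\eta$.

For (a), keep the policies but change the model. It draws $s_1$ uniformly from $2^N$ states. Afterwards, action $1$ keeps the state and action $0$ redraws it. Averaging over all sign functions $g$ on the states,

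$$F:=\mathbf 1\{s_1=s_N\}=4\,\mathbb E_g\Big[\frac{3+g(s_1)}4\,g(s_N)\Big].$$

This representation has mass $4$ and thins only the first step, by factors in $[1/2,1]$.

In each context, the surviving state law under $\pi$ is at most the uniform law. Under $\beta$ it is at least half the uniform law. The state-action ratios are thus at most $4$. Finally, $F=1$ under $\pi$, and $\widehat{\mathbb E}_\beta F^2\le2^{2-N}$. $\square$

### A.6 Proof of Cor. 3.7 and Prop. 4.1

If the bias is at most $\eta/2$ and the second moment is at most $V$, then $\lceil16V/\eta^2\rceil$ episodes suffice by Chebyshev's inequality.

*Proof of Cor. 3.7.* (a) Take $K=\lceil\log(N/k)\rceil$. Then

$$\log V_k=(1+o(1))\,k\log(N/k)=(1+o(1))\log\binom Nk .$$

Combine Thms. 3.1, 3.4(b) and 3.6(a).

(b) Take $K=\lceil\log N\rceil$ and $k=\lfloor b/a\rfloor$. Thm. 3.4 gives bias at most $N^{-a(k+1)+o(1)}\le\eta/2$, with $V_k=N^{k+o(1)}$. Since $b>ak$, Thm. 3.6(b) applies with the same $k$.

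(c) Summing a geometric series gives $\Omega=O(N/\ell_0)$. Apply Thm. 3.5 with $k$ a large constant multiple of $N/\ell_0$. Conversely, the class contains $\mathrm{Unif}(1/\ell_0)$. Apply Thm. 3.6(b) with $k=\lfloor N/(250\ell_0)\rfloor$.

(d) Write the squared Hellinger distance as one minus the affinity. The affinity of the $\ell$-step state paths is at least $(1-\kappa)^\ell$, so $\omega(\ell)\le\min\{1,\sqrt{2\ell\kappa}\}$. Hence $\Omega=O(N\kappa\log(1/\kappa))$. Apply Thm. 3.5 with $k$ a large constant multiple of this bound. The class contains $\mathrm{Unif}(\kappa)$, which gives the lower bound as in (c). $\square$

*Proof of Prop. 4.1.* The chosen order $k$ is at least $k_0$. In the sparse case, $\mathrm{Sparse}(k_0)\subseteq\mathrm{Sparse}(k)$. In the budget case, $k_0+1>2eA\lambda$, so the bias bound decreases from $k_0$ onward.

In either case the bias is at most $\eta/2$ and the second moment is at most $V_k$. Each group is therefore $\eta$-accurate with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $\delta$. $\square$
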